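# Quorum: Push-Out Throughput for Drop-Tail Buffers from Predictions Barely Better Than a Coin Toss

Claude

*Autonomous unpublished manuscript*

## Abstract

A drop-tail switch buffer can match the push-out algorithm Longest Queue Drop (LQD) if an oracle tells it which packets LQD will discard. The Credence algorithm of Addanki, Pacut and Schmid is built on such an oracle, and its evaluation flips the oracle's answers at random. We ask how much of this noise a buffer can withstand. The answer is nearly all of it.

Let $N$ ports share a buffer of $B$ packets, and let each answer be correct with probability $\frac12+\gamma$. We present Quorum, a drop-tail algorithm that obtains, in expectation, a fraction $1-O\big(\log(NB)/(\gamma\sqrt B)\big)$ of LQD's throughput on every arrival sequence. Conversely, if $\gamma=O(1/\sqrt B)$, no drop-tail algorithm has a constant competitive ratio. Above this threshold, the optimal relative loss against LQD is $\min\{1/(\gamma\sqrt B),\,N/(\gamma^2B)\}$, up to one logarithmic factor. Credence itself has competitive ratio $\Omega(N)$ once the flipping probability reaches $6/(N-1)$.

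## 1 Introduction

A shared buffer that may push out stored packets is provably stronger than one that may only refuse arriving packets. LQD is $1.6748$-competitive for throughput [3]. Deterministic drop-tail algorithms have competitive ratio $\Omega(\log N/\log\log N)$, and Harmonic achieves $\ln N+2$ [2, 6].

Addanki, Pacut and Schmid [1] close this gap with one predicted bit per packet, which says whether LQD will eventually discard that packet. Their algorithm, Credence, depends on these bits being very accurate. In their simulations it begins to separate from LQD when one prediction in a hundred is flipped. Is this sensitivity a property of drop-tail buffers, or only of the way the bits are used?

Our starting point is that LQD's decisions are highly redundant. Sort the packets in LQD's buffer, across all ports, by the slot in which they are due to leave. Whatever arrives later, the packets that LQD transmits form a *prefix* of this list. Up to $B$ predictions therefore describe a single number, which can be estimated by voting even when each prediction is nearly worthless.

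Quorum turns this estimate into admission decisions. Table 1 compares it with earlier algorithms.

| Algorithm | Probability that a prediction is flipped | Competitive ratio |
|---|---|---|
| Harmonic [6] | no predictions | $\le \ln N+2$ |
| LQD (push-out) [3] | no predictions | $\le 1.6748$ |
| Credence (Proposition 1) | $\ge 6/(N-1)$ | $\ge (N+2)/5$ |
| **Quorum (Theorem 1)** | $\frac12-\omega(\log(NB)/\sqrt B)$ | $\le 1.6748+o(1)$ |
| **Any drop-tail algorithm (Theorem 3)** | $\frac12-O(1/\sqrt B)$ | $\ge(\log\min\{N,B\})^{1-o(1)}$ |

*Table 1: Drop predictions become useful at an advantage of about $1/\sqrt B$ over a coin toss.*

Our contributions are:

- Quorum, a drop-tail algorithm that approaches LQD's throughput at every fixed noise rate below $\frac12$, even with far more ports than buffer cells. At a further loss of $\varepsilon$, it remains $O(\varepsilon^{-1}\log N)$-competitive under arbitrary predictions.
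- Two lower bounds for randomized algorithms. They determine the noise threshold, and the optimal loss above it, up to a logarithmic factor.
- A proof that a vanishing rate of random errors costs Credence a factor $\Omega(N)$.

## 2 Motivation

We first fix the model (§2.1). We then show that acting on individual predictions fails (§2.2) and identify the structure that replaces them (§2.3).

### 2.1 Buffer Sharing with a Noisy Oracle

**Buffer model:** We use the model of [1]. There are $N\ge2$ FIFO queues sharing $B$ cells. In each slot, at most $N$ unit packets arrive one after another, and then every nonempty queue transmits one packet. A drop-tail algorithm accepts or drops each packet on arrival and must transmit everything it accepts. The finite arrival sequence $\sigma$ is arbitrary but fixed in advance. We write $\mathrm{ALG}(\sigma)$ for the number of transmitted packets and $\mathrm{OPT}(\sigma)$ for the offline optimum. An algorithm is $c$-competitive if $\mathrm{OPT}(\sigma)\le c\,\mathbb E[\mathrm{ALG}(\sigma)]$ for all $\sigma$.

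**LQD:** LQD appends each arrival to its queue. If it then holds $B+1$ packets, it evicts the last packet of a longest queue. Ties are unspecified in [1]. We evict the candidate that arrived earliest, which is consistent with Credence's threshold updates. A packet is a *survivor* if LQD transmits it, and *doomed* otherwise.

**Predictions:** The oracle may *flag* each arriving packet as doomed.

**Definition 1.** An oracle is *$\gamma$-informative* if there is a known $\theta$ such that, conditioned on any earlier predictions, a doomed packet is flagged with probability at least $\theta+\gamma$ and a survivor with probability at most $\theta-\gamma$. The *flipping oracle* answers correctly with probability $\frac12+\gamma$, independently for each packet.

Our algorithms work with every $\gamma$-informative oracle, given $\theta$ and $\gamma$. Low recall is allowed: random errors with recall $0.35$ and false positive rate $0.01$ give $\gamma=0.17$. Our lower bounds hold already for the flipping oracle, which is $\gamma$-informative with $\theta=\frac12$.

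### 2.2 The Drawback of Trusting Single Predictions

Let $T_i$ be the length of LQD's queue $i$ after it has processed the current arrival. Let $q_i$ be the length of the drop-tail queue. Credence accepts whenever all its queues are shorter than $B/N$. Otherwise it accepts a packet for port $i$ exactly when $q_i<T_i$, the buffer has room, and the packet is unflagged. An overloaded port offers many doomed packets, and the few that escape flagging are enough to keep the buffer full.

**Proposition 1.** *Let $B\ge2N$, and flip each prediction independently with probability $\nu\ge 6/(N-1)$. Then the competitive ratio of Credence is at least $(N+2)/5$.*

The proof is in Appendix B.

■ **Takeaway.** *Under overload, rare false negatives fill the buffer. Errors must be corrected before admission.*

### 2.3 Redundancy in LQD's Decisions

A packet $p$ that LQD appends at position $H$ in slot $t$ has *height* $H$ and *due slot* $d(p)=t+H-1$. It leaves in its due slot unless it is evicted. Write $p\prec p'$ if $d(p)<d(p')$, or if the due slots are equal and $p$ arrived later. LQD always evicts the $\prec$-largest packet it holds.

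**Lemma 1.** *At every moment, the survivors in LQD's buffer form a prefix of the order $\prec$.*

*Proof.* Let $p\prec p'$ be in the buffer, and suppose that $p$ is later evicted in slot $t$. Then $t\le d(p)\le d(p')$, so $p'$ has not been transmitted. Since $p$ is the largest packet at its eviction, $p'$ is no longer present. Hence $p'$ was evicted too. ∎

Lemma 1 does not yet give an admission rule. A vote can vouch only for packets that precede the voters, and a new packet is often last in the order. Refusing all such packets starves a lightly loaded switch. Accepting all of them accumulates mistakes that cannot be pushed out.

■ **Takeaway.** *Voting identifies all but a few of the current survivors. These few change with every arrival, and the task is to bound their cumulative cost.*

## 3 Noise-Tolerant Buffer Sharing

### 3.1 Overview

**Quorum votes across ports:** It simulates LQD in a *shadow* buffer that records due slots and predictions. A run of shadow packets with few flags *clears* everything before it.

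**Quorum admits by position:** An arrival is judged by the shadow packet at the position it would occupy in the drop-tail queue. A queue that has fallen behind LQD can therefore use positions that are already cleared.

**Quorum keeps small reserves:** Uncleared positions are served from a reserve, one for each scale of queue length. When the votes are right, a reserve runs out only near an LQD eviction. LQD then transmits a whole buffer of packets, against which we charge the loss.

### 3.2 Quorum

**Blocks:** Set
$$m=\left\lceil \frac{\ln(NB^3)}{2\gamma^2}\right\rceil .$$
A *block* is a set of $m$ shadow packets that are consecutive in $\prec$. It *passes* if fewer than $\theta m$ of them are flagged.

**Classes:** Let $h_0$ be the largest power of two that is at most $\max\{1,B/N\}$. Lengths below $h_0$ form the *low class*. For each power of two $h$ with $h_0\le h\le B$, the lengths in $[h,2h)$ form *class $h$*. The number of classes is $L\le\log_2N+3$.

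**Pools:** Fix an integer $M\ge m$. We first define an algorithm Inner with $B+LM$ cells. It accounts for them as a main pool of size $B$ and one reserve of size $M$ per class.

```
Algorithm 1: Inner, on arrival of packet p for port i
1  give p and its prediction to the shadow (append, then evict if needed)
2  clear every shadow packet whose position in its queue is at most B/N
3  for every block that passes:
       clear its first packet and all shadow packets that precede it
4  while the main pool has room and a reserve packet has a cleared partner:
       move that packet to the main pool
5  if q_i >= T_i: drop p and return
6  partner(p) := the packet at position q_i + 1 of shadow queue i
7  if partner(p) is cleared and the main pool has room: accept p there
8  else if the reserve of the class of T_i has room: accept p there
9  else drop p
```

A cleared packet stays cleared. A stored packet leaves in the due slot of its partner, even if the partner is evicted from the shadow. In particular, stored packets have distinct partners.

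**Fitting into $B$ cells:** Quorum simulates Inner. At the start it chooses $B$ of Inner's cells uniformly at random. It accepts exactly the packets that Inner places in those cells. Moves between pools are bookkeeping and do not change a packet's cell.

### 3.3 Properties of Quorum

A block is *misleading* if it contains only survivors and fails, or only doomed packets and passes. Slot $t$ is *clean* if no block examined in slots $t-B+1,\dots,t$ is misleading. Let $U$ be the number of survivors that arrive in unclean slots. The next two lemmas hold for every sequence of predictions.

**Lemma 2.** $\mathrm{Inner}(\sigma)\ge\big(1-61\sqrt{mL/B}\big)\,\mathrm{LQD}(\sigma)-U.$

The proof tracks how far each queue lags behind the survivors. A lag that is small compared with the queue length is charged to that queue's own transmissions. Large lags are rare, because they would produce $m$ uncleared survivors at once.

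**Lemma 3.** $\mathrm{LQD}(\sigma)\le(1+6B/M)\,\mathrm{Inner}(\sigma).$

This bound comes from the reserves alone. Together, the lemmas give our main result, proved in Appendix C.

**Theorem 1.** *For every $\sigma$ and every $\gamma$-informative oracle,*
$$\mathbb E[\mathrm{Quorum}(\sigma)]\ \ge\ \Big(1-61\sqrt{\frac{mL}{B}}-\frac{LM+1}{B}\Big)\,\mathrm{LQD}(\sigma).$$
*For $M=m$, the relative loss is $O\big(\log(NB)/(\gamma\sqrt B)\big)$. Under arbitrary predictions,*
$$\mathrm{LQD}(\sigma)\le\Big(1+\frac{LM}{B}\Big)\Big(1+\frac{6B}{M}\Big)\,\mathbb E[\mathrm{Quorum}(\sigma)].$$

By [3, Theorem 1], $\mathrm{OPT}(\sigma)\le1.6748\,\mathrm{LQD}(\sigma)$ under every tie rule. So Quorum with $M=m$ is $(1.6748+o(1))$-competitive whenever $\gamma\sqrt B/\log(NB)\to\infty$. Any better bound for LQD carries over. Choosing instead $M=\lfloor\varepsilon B/L\rfloor\ge m$ with $\varepsilon\le1$ adds at most $\varepsilon$ to the loss and gives robustness $O(\varepsilon^{-1}\log N)$.

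With few ports, it is better to vote within each queue. Appendix B describes this simpler algorithm, PortVote.

**Theorem 2.** *For every $\sigma$ and every $\gamma$-informative oracle,*
$$\mathbb E[\mathrm{PortVote}(\sigma)]\ge\Big(1-\frac{Nm+1}{B}\Big)\,\mathrm{LQD}(\sigma).$$

### 3.4 Practicality of Quorum

Quorum uses the same kind of oracle as Credence, but it stores a record for each shadow packet. We have not optimized the constants, and Theorem 1 is informative only for very large buffers. We make no claim about operation at line rate.

Two assumptions matter. First, systematic classifier errors need not satisfy Definition 1, although Lemmas 2 and 3 still apply to them. Second, the analysis of Quorum uses our tie rule, which can be imposed when the training traces are generated. Theorems 2–4 hold for every deterministic online tie rule.

## 4 Limits of Noisy Predictions

We answer two questions about all drop-tail algorithms. The proofs are in Appendix D.

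***(Q1)** Can a much smaller advantage suffice?*

**Theorem 3.** *Let $0\le\gamma\le\frac14$, and let $K$ be a positive integer with $(10K)^K\le\min\{N,B\}$. With the flipping oracle, every randomized drop-tail algorithm has competitive ratio at least*
$$\frac K6\,\exp\!\big(-10\gamma^2B-5\gamma\sqrt{2B\ln K}\big).$$

For $\gamma=O(1/\sqrt B)$ and the largest admissible $K$, this is $(\log\min\{N,B\})^{1-o(1)}$. When $B\ge N$, such predictions are worth little more than none at all, since Harmonic achieves $\ln N+2$.

***(Q2)** Can the loss above the threshold be much smaller?*

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $N\ge70$ and $1/\sqrt B\le\gamma\le\frac14$, and put*
$$\mu=\min\Big\{\frac1{\gamma\sqrt B},\ \frac N{\gamma^2B}\Big\}.$$
*With the flipping oracle, every randomized drop-tail algorithm has a nonempty input $\sigma$ with $\mathbb E[\mathrm{ALG}(\sigma)]\le(1-c\mu)\,\mathrm{LQD}(\sigma)$.*

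Theorems 1, 2 and 4 combine as follows.

**Corollary 1.** *In the range of Theorem 4, the optimal worst-case relative loss against LQD lies between $\Omega(\mu)$ and $O(\mu\log(NB))$.*

## 5 Related Work

Competitive analysis of shared buffers began with the proof that LQD is $2$-competitive [5]. The latest bounds are in [3, 4]. Kesselman and Mansour [6] proved the deterministic drop-tail lower bound. Theorem 3 shares their idea of trapping memory at successive scales, and it also handles randomization and information leaked by the oracle. The oracle, the simulation of LQD, the role of $B/N$ and the flipping experiment all come from Credence [1]. Predictions have also been studied for single-queue problems with packet values [12, 13].

Randomly unreliable advice appears in $\varepsilon$-accurate predictions [7], randomly infused advice [8] and unreliable guidance [9]. These works treat caching, covering, matching and related problems. Here a fixed noise rate turns out to be asymptotically free. Voting over an ordered set is familiar from noisy search [10], and pooling the predictions of related items has been used for offline graph problems [11]. Keeping a random part of a larger simulated solution is in the spirit of classify-and-randomly-select [14]. We know of no earlier analysis of shared buffers under random prediction errors.

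## 6 Future Research Directions

**Systems:** A few counters per range of due slots might approximate the shadow well enough for hardware. It would also be useful to measure how often real classifiers produce misleading blocks, since these determine the term $U$ in Lemma 2.

**Theory:** A factor $\log(NB)$ remains in Corollary 1. Traffic that reacts to drops is outside our model.

## 7 Conclusion

A drop-tail buffer needs only slightly informative predictions to match LQD, provided that their errors are random. The required advantage over a coin toss is $1/\sqrt B$, up to a logarithmic factor. The reason is that the fates of all packets in LQD's buffer are determined by one cut point.

## References

[1] V. Addanki, M. Pacut, S. Schmid. Credence: Augmenting datacenter switch buffer sharing with ML predictions. NSDI 2024. arXiv:2401.02801.

[2] V. Addanki, J. Dallot, L. Kellerhals, M. Pacut, S. Schmid. The Harmonic policy for online buffer sharing is $(2+\ln n)$-competitive: A simple proof. arXiv:2511.06514.

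[3] A. Antoniadis, M. Englert, N. Matsakis, P. Veselý. Breaking the barrier of 2 for the competitiveness of Longest Queue Drop. ACM Trans. Algorithms 20(4), 2024. We use the revised version, arXiv:2012.03906.

[4] A. Davydow, S. Nikolenko. New bounds on the competitive ratio of Longest Queue Drop. arXiv:2609.19157.

[5] E. Hahne, A. Kesselman, Y. Mansour. Competitive buffer management for shared-memory switches. SPAA 2001.

[6] A. Kesselman, Y. Mansour. Harmonic buffer management policy for shared memory switches. Theoret. Comput. Sci. 324, 2004.

[7] A. Gupta, D. Panigrahi, B. Subercaseaux, K. Sun. Augmenting online algorithms with $\varepsilon$-accurate predictions. NeurIPS 2022.

[8] Y. Emek, Y. Gil, M. Pacut, S. Schmid. Online algorithms with randomly infused advice. arXiv:2302.05366.

[9] J. Dallot, Y. Emek, Y. Gil, M. Pacut, S. Schmid. Online algorithms with unreliable guidance. arXiv:2602.20706.

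[10] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput. 23(5), 1994.

[11] V. Braverman, P. Dharangutte, V. Shah, C. Wang. Learning-augmented maximum independent set. APPROX 2024.

[12] Y.-C. Liang, C. Stein, H.-T. Wei. Learning-augmented online packet scheduling with deadlines. arXiv:2305.07164.

[13] W.-H. Hsieh, Y.-C. Liang. Asymptotically robust learning-augmented algorithms for preemptive FIFO buffer management. arXiv:2604.26349.

[14] B. Awerbuch, Y. Bartal, A. Fiat, A. Rosén. Competitive non-preemptive call control. SODA 1994.

## A Preliminaries

We omit $\sigma$ from the notation and write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

**Lemma 4.** *A drop-tail algorithm $A$ with $B'\ge B$ cells yields a randomized drop-tail algorithm with $B$ cells whose expected throughput is $B/B'$ times that of $A$.*

*Proof.* Simulate $A$, keeping each packet in one cell until it leaves. Choose $B$ cells uniformly at random, and accept the packets that $A$ stores in them. Removing packets from a FIFO queue delays no other packet. So every packet we hold still occupies its cell in the simulation, and we never overflow. Each packet of $A$ is accepted with probability $B/B'$. ∎

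**Lemma 5.** *For a $\gamma$-informative oracle, $\mathbb E[U]\le \mathrm{LQD}/B$.*

*Proof.* The blocks and the survivors depend only on $\sigma$. By the Azuma–Hoeffding inequality, a fixed block is misleading with probability at most $e^{-2\gamma^2m}\le1/(NB^3)$. In $B$ slots there are at most $NB$ arrivals, each with at most $B$ blocks. So each slot is unclean with probability at most $1/B$. ∎

A form of the next lemma appears in [3, footnote 4].

**Lemma 6.** *If LQD evicts $p$ in slot $t$, then it transmits at least $B$ packets in slots $t,\dots,d(p)$.*

*Proof.* Consider the last eviction of a packet with due slot at most $d(p)$. It occurs in slot $t$ or later. Just after it, LQD holds $B$ packets, all due by $d(p)$. By the choice of that eviction, none of them is evicted. ∎

**Misses.** Fix a drop-tail algorithm $A$. Let $g_i$ be the number of survivors in LQD's queue $i$. Evictions do not change $g_i$, and LQD transmits from port $i$ exactly when $g_i>0$. When a survivor of height $H$ arrives, all packets ahead of it are survivors, so $g_i=T_i=H$. If $A$ drops this survivor while $q_i<T_i$, we call it a *miss* of *depth* $T_i-q_i$.

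The lag $\Delta_i=(g_i-q_i)^+$ changes as follows.

- A miss raises it by one, to the depth of the miss. Other arriving survivors leave it unchanged.
- A doomed arrival leaves it unchanged or lowers it by one.
- A departure phase lowers it by one if LQD transmits from port $i$ and $A$ does not. Otherwise it is unchanged.

Keep a stack for each port. Push each miss, and pop whenever $\Delta_i$ falls. The position of a miss on its stack equals its depth. Call a miss *fatal* if a departure phase pops it. Then
$$\mathrm{LQD}-A\le\#\{\text{fatal misses}\}.\tag{1}$$
Just before the departure phase that pops a fatal miss of depth $x$, we have $q_i=0$ and therefore $g_i=x$.

## B Simpler Uses of the Predictions

**Proof of Proposition 1.** Send $N$ packets per slot to port 1 until LQD is full. Then repeat a round of three slots. The first slot brings one packet to each of the ports $2,\dots,N$. The second and third each bring $N$ packets to port 1.

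Each round starts with $T_1=B-1$. After its three arrival phases, $T_1$ equals $B-N+1$, $B$ and $B$, respectively. LQD transmits $N+2$ packets per round, and the last $N-1$ arrivals of the third slot are doomed.

Let $X_n\sim\mathrm{Bin}(N-1,\nu)$ count the unflagged packets among these arrivals in round $n$. Credence accepts each of them unless $q_1=B$, since its other queues are empty. Let $f_n=B-q_1$ after this arrival phase. Then
$$f_n\le(f_{n-1}+3-X_n)^+,$$
and Credence transmits at most $f_n+4$ packets in round $n+1$.

The $X_n$ are independent, and $\mathbb E[e^{3-X_n}]\le e^{3-6(1-1/e)}<\frac12$. Unroll the recursion and use $f_0\le B$ and $x^+\le e^{x-1}$. This gives
$$\mathbb E[f_n]\le e^{-1}\Big(e^B2^{-n}+\sum_{\ell\ge1}2^{-\ell}\Big),$$
which is below $1$ for large $n$. So in the long run Credence transmits at most $5$ packets per round in expectation. ∎

**Proof of Theorem 2.** Here a block is a set of $m$ consecutive packets of one shadow queue. Define clean slots using all such blocks present after each arrival. Lemma 5 holds with the same proof.

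Consider an algorithm with $B+Nm$ cells. It accepts a packet for port $i$ if there is room, $q_i<T_i$, and either $q_i<m$ or the block at shadow positions $q_i-m+1,\dots,q_i$ passes.

Suppose that a packet is accepted and that the block consulted, if any, is not misleading. Then either $q_i<m$ held, or the first packet of the block is a survivor. In both cases $q_i\le g_i+m$ holds after the acceptance. This inequality persists until the port's next acceptance.

Queues never exceed length $B$, so every nonempty queue accepted a packet within the last $B$ slots. Hence in a clean slot $\sum_iq_i\le B+Nm$, even counting a new packet that meets the other conditions. Lack of room therefore causes no drop in a clean slot. Moreover, an arriving survivor has only survivors ahead of it, so any block consulted for it passes.

Thus clean slots contain no misses, and by (1) the algorithm loses at most $U$ packets against LQD. PortVote is obtained from it by Lemma 4, and Lemma 5 completes the proof. ∎

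## C Analysis of Quorum

For each class $h$, cut time into *windows* of $w=\lceil h/2\rceil$ slots. A *box* consists of the survivors with height in $[h,2h)$ that arrive in one window. A miss is *clean* if its slot is clean. A box is *active* if it contains a clean miss.

**Lemma 7.** *Let $p$ be a clean miss of Inner, with partner $\bar p$. At that moment:*

1. *$\bar p$ is an uncleared survivor, and the height of $p$ is not in the low class;*
2. *fewer than $m$ survivors in the shadow are equal to or after $\bar p$ in $\prec$;*
3. *some packet in the reserve of $p$'s class has a doomed partner.*

*Proof.* Let $t$ be the slot. We first show that every cleared packet due at $t$ or later is a survivor. Shadow positions are at most $B$, so such a packet was cleared in one of the slots $t-B+1,\dots,t$. Line 2 clears only survivors, because positions never increase and an evicted packet has position at least $(B+1)/N$. A passing block that is not misleading contains a survivor. By Lemma 1, line 3 then clears only survivors.

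Consequently, the cleared partners of stored packets are distinct survivors that are still in the shadow. Counting $\bar p$ if it is cleared, there are at most $B$ of them. So the size of the main pool blocks neither line 4 nor line 7.

Since $p$ was dropped, $\bar p$ is uncleared. It is a survivor because it is $p$ or lies ahead of $p$. Line 2 excludes the low class. This proves (1).

If an uncleared survivor had $m$ survivors equal to or after it, then by Lemma 1 the block starting there would consist of survivors. That block would pass and clear it. This proves (2), and it also shows that the shadow holds fewer than $m$ uncleared survivors.

Finally, the reserve is full. After line 4, its $M\ge m$ packets have distinct uncleared partners, all due at $t$ or later. Those that are survivors are in the shadow, so at least one partner is doomed. ∎

**Lemma 8.** *At most $9L\cdot\mathrm{LQD}/B$ boxes are active.*

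*Proof.* Take a clean miss of class $h$ in slot $t$, and a doomed partner $z$ given by Lemma 7(3). The corresponding reserve packet was accepted in a slot $t_1\le t$, at a position below $2h$, and is still stored. Hence $t\le d(z)\le t_1+2h-2$. The packet $z$ is evicted in slot $t_1$ or later. By Lemma 6, LQD transmits $B$ packets within distance $2h-2$ of slot $t$.

Charge the box to these transmissions. An interval of $4h-3$ slots meets at most $9$ windows. So each transmission is charged at most $9$ times per class. ∎

Fix an integer $r\ge1$. A miss of depth $x$ and height $H$ is *shallow* if $rx\le H$, and *deep* otherwise.

**Lemma 9.** *There are at most $\mathrm{LQD}/r$ shallow fatal misses.*

*Proof.* Consider a shallow fatal miss at port $i$. List the values of $g_i$ just before the departure phases during its stay on the stack, including the phase that pops it. The list starts at a value of at least $H$, ends at $x$, and falls by at most one per step. So it contains each of the $r$ values $r(x-1)+1,\dots,rx$, all of which lie in $[x,H]$. For each such value, assign to the miss one LQD transmission from port $i$ made at that value.

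A transmission made at value $\ell$ can be assigned only to the miss that is then at stack position $\lceil\ell/r\rceil$. Hence no transmission is assigned twice. ∎

**Lemma 10.** *A box contains at most $45mr$ misses that are clean, deep and fatal.*

*Proof.* Consider only such misses, in a box of class $h$. Let $S$ be the set of their ports. For $i\in S$, let $p_i$ be one of greatest depth at port $i$, and let $x_i$ be its depth. Then $x_i>h/r$.

*Step 1: port $i$ has at most $3x_i$ such misses.* Suppose that $x_i\le h/2$, so that $w=h/2$. A fatal miss of depth $x\le x_i$ and height $H\ge h$ stays on the stack through at least $H-x\ge w$ departure phases. It is therefore still there when the window ends. So the misses have distinct stack positions, and there are at most $x_i$ of them.

Suppose instead that $x_i>h/2$. The survivors of port $i$ in the box have distinct due slots, and only $w+h-1\le3h/2<3x_i$ due slots are possible.

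*Step 2: $\sum_{i\in S}x_i^2\le15hm$.* Let $I_i=\{d(\bar p_i),\dots,d(p_i)\}$, a set of $x_i$ slots. When $p_i$ arrives, shadow queue $i$ holds a survivor due in each slot of $I_i$. All the sets $I_i$ lie in a common interval of fewer than $3h$ slots.

Fix a slot $d$ that lies in one of these sets. Among the ports $j$ with $d\in I_j$, let $i$ be the one whose $p_i$ arrives last. At that moment the current slot is at most $d(\bar p_i)\le d$. For each of these ports $j$, its survivors due in $d+1,\dots,d(p_j)$ have arrived, are still in the shadow, and follow $\bar p_i$. Lemma 7(2) gives
$$\sum_{j:\,d\in I_j}\big(d(p_j)-d\big)<m.$$
Summing over $d$ yields $\sum_j\binom{x_j}2\le3hm$.

Next, among the ports $j$ with $d(p_j)=d$, let $i$ again be the last. The other packets $p_j$ arrived earlier and have the same due slot as $p_i$. So they are in the shadow and follow $p_i\succeq\bar p_i$. By Lemma 7(2) there are fewer than $m$ such ports. Hence $|S|\le3hm$. The inequality $x^2\le4\binom x2+1$ finishes this step.

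By the two steps, the number of misses is at most
$$3\sum_{i\in S} x_i\le\frac{3r}h\sum_{i\in S} x_i^2\le45mr.\qquad∎$$

**Proof of Lemma 2.** At most $U$ misses are unclean, and every clean miss lies in an active box. By (1) and Lemmas 8–10,
$$\mathrm{LQD}-\mathrm{Inner}\le U+\Big(\frac1r+\frac{405\,mLr}{B}\Big)\mathrm{LQD}.$$
Put $\alpha=\sqrt{405mL/B}$. If $\alpha>1$, the lemma is trivial. Otherwise take $r=\lceil1/\alpha\rceil\le2/\alpha$. The bracket is then at most $3\alpha\le61\sqrt{mL/B}$. ∎

**Proof of Lemma 3.** Every miss finds its reserve full.

All survivors of a box are in the shadow at the end of the window's last arrival phase. So a box contains at most $B$ misses. If it contains any, then $M$ packets occupy the reserve of its class $h$ during the window. Each such packet stays for at most $2h-1$ slots, which meet at most $5$ windows. Hence the boxes contain at most $5(B/M)\,\mathrm{Inner}$ misses in total.

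In a slot with a miss in the low class, Inner holds $M$ packets at positions below $B/N$. It therefore transmits at least $MN/B$ packets in that slot, while at most $N$ packets arrive. So there are at most $(B/M)\,\mathrm{Inner}$ such misses. Now apply (1). ∎

**Proof of Theorem 1.** By Lemma 4, for any fixed predictions Quorum obtains in expectation a fraction $B/(B+LM)\ge1-LM/B$ of Inner's throughput. Lemmas 2 and 5 give the first bound, and Lemma 3 gives the last. For $M=m$, use $mL=O(\gamma^{-2}\log^2(NB))$, and note that $mL/B\le\sqrt{mL/B}$ whenever the bound is nontrivial. ∎

## D Lower Bounds

Both proofs use a standard two-point testing argument.

**Lemma 11.** *Let $\gamma\le\frac14$. Suppose that two arrival sequences agree up to some moment, and that at most $n$ of the packets seen so far have different fates under LQD. This always holds with $n=B$. Let $P_0,P_1$ be the two distributions of an algorithm's run up to that moment, under the flipping oracle. Then:*

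1. *their total variation distance is at most $\gamma\sqrt{5n}$;*
2. *for every $K\ge1$ and every function $f$ of the run with values in $[0,1]$,*
$$\mathbb E_0f\le \exp\big(10\gamma^2n+5\gamma\sqrt{2n\ln K}\big)\,\mathbb E_1f+1/K.$$

*Proof.* Only packets still in LQD's buffer can have different fates, so $n=B$ is valid. Under $P_0$, the log-likelihood ratio of the predictions is a sum of at most $n$ independent terms $\pm a$, each of mean $2\gamma a$, where $a=\ln\frac{1+2\gamma}{1-2\gamma}\le5\gamma$. Its mean is at most $10\gamma^2n$, so Pinsker's inequality gives (1). By Hoeffding's inequality, it exceeds the exponent in (2) with probability at most $1/K$. Splitting $\mathbb E_0f$ on that event gives (2). ∎

### D.1 Proof of Theorem 3

**Construction.** Put $\rho=10K$, $\beta=\lceil B/N\rceil\le2B/\rho^K$ and $\tau_k=\beta+\lceil B/\rho^k\rceil$. Grow a random tree from a root at depth $0$. Each node at depth less than $K-1$ independently has two children with probability $\frac12$, and none otherwise. Nodes at depth $K-1$ are leaves.

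A node at depth $k$ owns an interval of $\tau_k$ slots. In the first $\beta$ slots it sends a burst of $B$ packets, spread as evenly as possible over ports $1,\dots,\rho^k$. The intervals of its children follow the burst immediately, one after the other. For $k\le K-1$,
$$\beta+2\tau_{k+1}\le\frac{10B}{\rho^{k+1}}=\frac B{K\rho^k}\le\tau_k.\tag{2}$$
So the children fit inside their parent's interval.

**The optimum.** The leaves own disjoint intervals, and a burst can drain within its interval. Hence OPT gains at least $B$ per leaf. The expected number of nodes at each depth is $1$, so $\mathbb E[\mathrm{OPT}]\ge KB/2$.

**The algorithm.** For a node $v$ of the complete binary tree, let $E_v$ be the event that $v$ exists. Let $X_v$ be the fraction of its burst that the algorithm accepts.

Fix a path $v_0,\dots,v_{K-1}=z$ from the root, and suppose that $z$ exists. By (2), at most $B/(K\rho^k)$ slots pass from the start of the burst of $v_k$ to the end of the burst of $z$. At most $B/K$ packets of $v_k$ leave in that time. Since the buffer holds $B$ packets, $\sum_kX_{v_k}\le2$.

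The arrivals up to the end of the burst of $v_k$ have the same distribution given $E_{v_k}$ as given $E_z$. Condition on these arrivals, apply Lemma 11(2) to each pair of continuations, and average. With $\Gamma=\exp(10\gamma^2B+5\gamma\sqrt{2B\ln K})$, we obtain
$$\mathbb E[X_{v_k}\mid E_{v_k}]\le\Gamma\,\mathbb E[X_{v_k}\mid E_z]+1/K.$$
Hence $\sum_k\mathbb E[X_{v_k}\mid E_{v_k}]\le2\Gamma+1\le3\Gamma$.

Each of the $2^k$ possible nodes at depth $k$ exists with probability $2^{-k}$. So $\mathbb E[\mathrm{ALG}]/B$ is the average of this sum over all paths, and $\mathbb E[\mathrm{ALG}]\le3\Gamma B$. Some sequence in the support therefore has ratio at least $K/(6\Gamma)$. ∎

### D.2 Proof of Theorem 4

LQD will keep a set of ports permanently busy, while the algorithm must guess whether the last $s$ packets of each burst are needed. Both wrong guesses cost throughput.

**Parameters.** Put
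$$s=\Big\lfloor\frac1{16\gamma^2}\Big\rfloor\ge1,\qquad u=\max\Big\{s,\Big\lceil\frac{200B}{N^2}\Big\rceil\Big\},\qquad P=4u.$$
Then $u\le\max\{s,400B/N^2\}\le B/12$. Let $k$ be the largest integer with $B_0:=Pk(k+1)/2\le B$. We have
$$2\le k\le\sqrt{B/(2u)}\le N/20,\qquad B-B_0<(k+1)P\le6ku.$$

**Construction.** There are $k$ *long* ports and $9k$ *short* ports. Time is divided into periods of $P$ slots, each with four quarters of $u$ slots. Let $\xi_j=0$ for $j<k$, and let $\xi_k,\dots,\xi_J$ be independent fair bits. For $j=1,\dots,J$:

1. In the first quarter of period $j$, long port $j\bmod k$ receives *burst $j$*. It has $kP$ packets, arriving at $4k$ per slot.
2. If $j\ge k$, each short port receives two packets per slot in the second quarter. These arrivals stop as soon as LQD is full and has evicted $\xi_js$ packets in this period. We call this moment *checkpoint $j$*.
3. If $\xi_j=1$, the port of burst $j$ receives one packet in each of the last $s$ slots of period $j+k-1$.

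At most $18k\le N$ packets arrive in any slot.

**LQD.** We show by induction over the periods that LQD evicts the last $\xi_js$ packets of each burst $j$, and nothing else.

In period $j$, the port of burst $j-a$ holds at most $(k-a)P$ packets, for $0\le a<k$. So the long ports alone cause no eviction. Short queues have length at most $u+1$ and are empty in the first and last quarters. The third quarter has no arrivals. In the second quarter, the port of burst $j$ is strictly longest, even after $s$ evictions. So all evictions hit the end of burst $j$.

It remains to check that the checkpoint is reached. Let $Z$ be LQD's occupancy plus its number of evictions in the current period. The checkpoint is the first moment at which $Z=B+\xi_js$. Each arrival raises $Z$ by one. If the short arrivals continued to the end of the quarter, $Z$ would reach at least
$$B_0-(k-1)s-2ku+9ku\ge B+s.$$
This completes the induction.

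Thus LQD transmits every short packet. It also transmits from the port of burst $j$ in every slot of periods $j,\dots,j+k-1$. In total, $\mathrm{LQD}\le22kuJ$.

**Errors cost throughput.** After the first quarter of period $j$, the port of burst $j$ holds $G_j=kP-u-\xi_js$ survivors. Let $y_j$ be the algorithm's queue length at that port at that moment, and put $e_j=y_j-G_j$. Note that $|e_j|\le B$. Let $R_j$ be the number of short packets that the algorithm drops in period $j$.

The port receives nothing in the next $G_j$ slots, so the algorithm leaves it idle in $e_j^-$ of them. After LQD finishes with a long port, the algorithm can transmit at most $B$ further packets from it. Therefore
$$D:=\mathrm{LQD}-\mathrm{ALG}\ \ge\ \sum_je_j^-+\sum_jR_j-kB.\tag{3}$$

Checkpoints $j,\dots,j+k-1$ all fall within these $G_j$ slots. At each of them, the algorithm's length at this port minus LQD's is at least $e_j$. At checkpoint $j$, the algorithm holds at most $R_j$ fewer short packets than LQD, and LQD is full. Hence
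$$\sum_{a=0}^{k-1}e_{j-a}\le R_j\qquad(k\le j\le J).$$
Summing over $j$ gives $\sum_je_j\le\frac1k\sum_jR_j+2kB$. Together with (3),
$$\sum_j|e_j|=\sum_je_j+2\sum_je_j^-\le2D+4kB.\tag{4}$$

**Errors are unavoidable.** Fix $j\ge k$ and all bits other than $\xi_j$. The two resulting sequences agree until $y_j$ is determined, and exactly $s$ of the packets seen by then have different fates. By Lemma 11(1), the two distributions of $y_j$ are at total variation distance at most $\sqrt{5/16}<\frac35$. The two values of $G_j$ differ by $s$. Therefore $\mathbb E|e_j|\ge\frac s2\cdot\frac25=\frac s5$.

By (4), $\mathbb E[D]\ge(J-k+1)s/10-2kB$. For large $J$, some sequence in the support therefore has expected relative loss at least
$$\frac s{221\,ku}\ \ge\ \frac s{221\sqrt{Bu}}\ \ge\ \frac1{221}\min\Big\{\sqrt{\frac sB},\ \frac{sN}{20B}\Big\}.$$
Since $s\ge1/(32\gamma^2)$, this is at least $c\mu$ for an absolute constant $c>0$. ∎
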